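# Distribution-Free Learning under Deformation Stability: A Threshold at Two Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability to small deformations is the prior behind scattering transforms, convolutional kernel networks and kernel warping. Its known statistical benefits are factors in rates that remain cursed by the number of pixels. In this work we show that the prior removes the curse once the target has slightly more than two derivatives on a ball of $L^2$. Consider images with $N^d$ pixels and intensities in $[-1,1]$, drawn from an arbitrary distribution. Fix a small accuracy $\epsilon$ and let $N$ grow. Stable targets with a Lipschitz gradient need $\exp(\Theta(N^d))$ samples. Stable targets with an $\alpha$-Hölder Hessian, $0<\alpha\le1$, need $(\log N)^{\Theta(\epsilon^{-2/\alpha})}$ samples. No locality or architecture is assumed. Instead, we prove that every target of the second kind is uniformly close to a function of $O_\epsilon(\log N)$ local averages and band energies. It follows that a stable representation of this smoothness retains only $O_\epsilon(\log\log N)$ bits about an image at accuracy $\epsilon$.

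## 1 Introduction

A slight deformation of an image rarely changes its label. Mallat [1] expressed this as a Lipschitz condition and built a representation that satisfies it. Bietti and Mairal [2] proved such a bound for convolutional kernel networks (CKNs). Ma, Ganapathiraman and Zhang [3] impose invariances only at the data, by warping the kernel, and bound the effect of deformations on the warped network. Behind this line of work is the hypothesis that stability makes images learnable despite their dimension [4, 5].

Existing guarantees fall short of the hypothesis. Invariance to cyclic shifts saves a factor of the dimension [6]. A compact Lie group reduces the dimension to that of the quotient [7]. The closest work is by Bietti, Venturi and Bruna [8], who study smooth targets on the sphere that are averaged over small deformations, modeled as permutations. They gain a factor that depends on the number of deformations, and point out that the exponent of their rate is still cursed. Bounds that avoid the curse typically assume that the target is local or compositional [9, 10]. Structural converses are known for operators that commute exactly with all diffeomorphisms [11], and rigidity has been studied within the scattering architecture [12].

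We use the same two priors as [8], smoothness and stability. However, we fix the accuracy, let the resolution grow, and allow any data distribution. The outcome depends sharply on the order of smoothness, measured in $L^2$ with constants independent of the resolution.

- Averaging over one tiny random deformation sends all functions with a Hölder Hessian close to a fixed space of polylogarithmic dimension, uniformly over images of bounded intensity (Theorem 1).
- Such functions can therefore be learned from polylogarithmically many samples when they are nearly invariant. As in [3], invariance is needed only at the data (Theorem 2).
- The exponent of $\log N$ is optimal up to a constant factor. With only a Lipschitz gradient, the sample complexity is exponential in the number of pixels. If the images have bounded energy instead of bounded intensity, a Hölder Hessian gives polynomial complexity (Theorem 3).
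- The same threshold decides how much information a stable representation can keep (Theorem 4).

The upper bounds use Lindeberg's replacement method [13] and Maurey's sampling argument [14]. Nemirovskii and Semenov [15] discovered that, on Hilbert space, a uniformly continuous Hessian is far more restrictive than a Lipschitz gradient. That randomly shifted patches add up to a Gaussian texture is familiar from spot noise models [16], and the idea that second-order statistics determine a texture goes back to Julesz [17]. The exponential lower bound adapts max filtering [18]. To our knowledge, the threshold for stable functions and the rates on its two sides are new.

## 2 Preliminaries

Let $\Omega=(\mathbb R/\mathbb Z)^d$, and let $\|\cdot\|$ be the norm of the real space $L^2(\Omega)$. For $N=2^J\ge4$, a *pixel image* is a function that is constant on each of the $N^d$ grid cubes of side $1/N$. We write $\mathcal X_N$ for the pixel images with values in $[-1,1]$, and $\mathcal Y_N\supset\mathcal X_N$ for those with $\|x\|\le1$. Logarithms are in base 2. Constants $c,C>0$ depend only on $d$ and $\alpha$, and may change between occurrences.

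**Smoothness.** Let $\mathcal U$ be the open ball of radius 3 in $L^2(\Omega)$. The class $\mathcal S_0$ consists of the differentiable $f:\mathcal U\to[-1,1]$ whose gradient has norm at most 1 and is 1-Lipschitz. For $\alpha\in(0,1]$, the class $\mathcal S_\alpha$ consists of the twice differentiable $f\in\mathcal S_0$ with
$$\|\nabla^2f(x)-\nabla^2f(y)\|_{\rm op}\le\|x-y\|^\alpha .$$

**Stability.** A *deformation* is a smooth $\tau:\Omega\to\mathbb R^d$ with $\|\tau\|_{\rm Lip}:=\|\tau\|_\infty+\|\nabla\tau\|_\infty\le1/2$. It acts by $L_\tau x(u)=x(u-\tau(u))$. Following [1, 2, 3], we call $f$ *stable* if
$$|f(L_\tau x)-f(x)|\le\|\tau\|_{\rm Lip}\qquad\text{whenever }x,\ L_\tau x\in\mathcal U .$$
Let $\mathcal F_\alpha$ be the set of stable members of $\mathcal S_\alpha$. Other smoothness and stability constants are covered by rescaling $f$.

**Learning.** We observe $n$ independent pairs $(x_i,y_i)$ with $x_i\sim P$, $y_i\in[-1,1]$ and $\mathbb E[y_i|x_i]=f(x_i)$. Let $n^*(\mathcal F,\mathcal X,\epsilon)$ be the least $n$ for which some estimator achieves $\mathbb E\|\hat f-f\|_{L^2(P)}^2\le\epsilon^2$, for all such problems with $f\in\mathcal F$ and $P$ supported on $\mathcal X$.

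If $\hat f$ is the least squares fit in an $M$-dimensional linear space $\mathcal G$, clipped to $[-1,1]$, then [19, Theorem 11.3]
$$\mathbb E\|\hat f-f\|_{L^2(P)}^2\le \frac{CM\log(2n)}{n}+8\inf_{g\in\mathcal G}\|g-f\|_{L^2(P)}^2. \tag{1}$$

## 3 The Smoothness Threshold

The first result concerns all smooth functions, stable or not.

**Theorem 1.** *Let $\alpha\in(0,1]$ and $\epsilon\in(0,1/2]$. There is a random deformation $\tau$ with $\|\tau\|_{\rm Lip}+\|\nabla^2\tau\|_\infty\le\epsilon$, whose law depends only on $d,\alpha,\epsilon$, such that the following holds for every $N$. There are probability measures $\pi_1,\dots,\pi_M$ on $\mathcal U$ and a map $p$ from $\mathcal X_N$ to the probability simplex of $\mathbb R^M$, with*
$$M\le\exp(\epsilon^{-C})\,(\log N)^{C\epsilon^{-2/\alpha}},$$
*for which*
$$\Big|\mathbb E_\tau f(L_\tau x)-\sum_{a=1}^Mp_a(x)\int f\,d\pi_a\Big|\le\epsilon\qquad\text{for all }f\in\mathcal S_\alpha,\ x\in\mathcal X_N. \tag{2}$$
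*Moreover, $p(x)$ depends on $x$ only through at most $\epsilon^{-C}$ local averages and $\epsilon^{-C}\log N$ local band energies.*

The reason is that a deformation can move many small regions independently. The deformed image is then a sum of small independent vectors, and a function with a Hölder Hessian sees only its mean and covariance. These can be reproduced by a thumbnail plus one random wave packet per region. The frequency of a packet matters only up to a small relative error, which leaves $O_\epsilon(\log N)$ choices.

The features $p_a$ do not depend on $f$, so they can be used for regression.

**Theorem 2.** *In the setting of Theorem 1, let $P$ be any distribution on $\mathcal X_N$ and let $f\in\mathcal S_\alpha$. Clipped least squares on $p_1,\dots,p_M$ satisfies*
$$\mathbb E\|\hat f-f\|^2_{L^2(P)}\le\frac{CM\log(2n)}n+16\epsilon^2+16\,\mathbb E_{x\sim P}\big(f(x)-\mathbb E_\tau f(L_\tau x)\big)^2 .$$

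The last expectation is a data-dependent invariance penalty of the kind used in [3]. It is at most $\epsilon^2$ for stable $f$. This remains true if the stability bound is weakened by adding $\|\nabla^2\tau\|_\infty$, as in [1]. We next compare the two sides of the threshold.

**Theorem 3.** *Let $\alpha\in(0,1]$. For every $\epsilon\le c$ and all $N\ge N_0(d,\alpha,\epsilon)$,*
$$
\begin{aligned}
&\text{(i)}&\exp(cN^d)&\le n^*(\mathcal F_0,\mathcal X_N,\epsilon)\le (C/\epsilon)^{2N^d},\\
&\text{(ii)}&(\log N)^{c\epsilon^{-2/\alpha}}&\le n^*(\mathcal F_\alpha,\mathcal X_N,\epsilon)\le(\log N)^{C\epsilon^{-2/\alpha}},\\
&\text{(iii)}&N^{c\epsilon^{-d}}&\le n^*(\mathcal F_\alpha,\mathcal Y_N,\epsilon)\le N^{\epsilon^{-C}}.
\end{aligned}
$$
*The lower bounds hold even for noiseless labels.*

Finally, say that a representation $\Psi:\mathcal U\to H$ with values in a Hilbert space is *of class $\mathcal F_\alpha$* if $\langle h,\Psi(\cdot)\rangle\in\mathcal F_\alpha$ for every unit vector $h$.

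**Theorem 4.** *Let $\alpha,\epsilon,M$ be as in Theorem 1. If $\Psi$ is of class $\mathcal F_\alpha$, then $\Psi(\mathcal X_N)$ lies within $2\epsilon$ of the convex hull of $M$ points, and is covered by $M^{\lceil\epsilon^{-2}\rceil}$ balls of radius $3\epsilon$. In contrast, for large $N$, some $\Psi$ of class $\mathcal F_0$ maps $\exp(cN^d)$ binary images to points at mutual distance at least $c$.*

So a stable representation with a Lipschitz derivative can keep a constant number of bits per pixel. One with a Hölder second derivative keeps $O_\epsilon(\log\log N)$ bits in total.

## 4 Conclusion

Deformation stability breaks the curse of dimensionality for all distributions of bounded images if the target has a Hölder Hessian, and fails to do so if it only has a Lipschitz gradient. The result has two limitations. The factor $\exp(\epsilon^{-C})$ is large, so the bounds describe growth with resolution rather than practical sample sizes. Also, smoothness is required on a whole ball of $L^2$, which generally excludes activations applied pixel by pixel (see Appendix B).

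## A Proof

All upper bounds come from one construction. Fix a small $\delta\le c$ that is a power of $1/2$, and set $\delta_i:=\delta^{4^i}$ for $i=1,\dots,5$.

A *layout* is a partition of $\Omega$ into $V$ cubes, called *blocks*, whose sides are powers of $1/2$ and at most $1/4$. We write $\ell$ for the side of the block under discussion. Each block is divided into *cells* of side $\delta_3\ell$, and more finely into *tiles* of side $\delta_5\ell$. Let $\mathsf A$ be the operator that averages over tiles. Let $N'$ be a power of two such that every pixel and every tile is a union of cubes of the grid of mesh $1/N'$.

The *core* of a block or cell of side $s$ is what remains after removing a layer of thickness $\delta_1s$ from each face. Let $K$ be the union of the cores of those cells that lie in the core of their block. Then $K$ is a union of tiles, and it misses at most a fraction $4d\delta_1$ of each block. Functions supported in one block are treated as functions on $\mathbb R^d$, with translations $T_ty=y(\cdot-t)$ and Fourier transform $\hat y$.

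**Lemma 1.** *Let $\alpha\in(0,1]$. Fix a layout and an integer $m\le1/\delta$. There are a random deformation $\tau$ with $\|\tau\|_{\rm Lip}\le C\delta$, whose law depends only on $\delta$ and the layout, and at most $\exp(\delta^{-C}V)(\log N')^m$ probability measures $\pi_a$ on $\mathcal U$, with the following property. Suppose $x\in\mathcal Y_N$ satisfies $\|x-x1_K\|\le\delta$, and the blocks can be split into at most $m$ groups $\Gamma$ with $\|x1_\Gamma\|^2\le\eta$. Then there is a probability vector $p(x)$ such that*
$$\Big|\mathbb Ef(L_\tau x)-\sum_ap_a(x)\int f\,d\pi_a\Big|\le C(\delta+\eta^{\alpha/2})\qquad\text{for all }f\in\mathcal S_\alpha .$$

*Proof.* **Step 1: the deformation.** Let $Q$ be a block or cell with side $s$ and center $v_Q$. Choose a smooth $\chi_Q$ that is supported in the interior of $Q$, equals 1 within distance $\delta_1s/2$ of its core, and satisfies $\|\nabla^j\chi_Q\|_\infty\le C(\delta_1s)^{-j}$ for $j\le2$.

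Fix a smooth even function $g$ supported in the unit ball with $\int g^2=1$, and put $g_r:=r^{-d/2}g(\cdot/r)$. For a block $B$, let $g_B:=g_{\delta_2\ell}$ and $q_B:=(g_{\delta_4\ell})^2$. Draw independently:

- a shift $t_Q$ with density $q_B$ for each cell $Q\subset B$;
- a shift $t_B$ with density $g_B^2$ for each block;
- a matrix $R_B$ and a vector $r_B$ for each block, with independent entries uniform on $[-\delta_2,\delta_2]$.

Define
$$\tau_1=\sum_Qt_Q\chi_Q,\qquad\tau_2=\sum_Bt_B\chi_B,\qquad\tau_3(u)=\sum_B\chi_B(u)\big(R_B(u-v_B)+\ell r_B\big),$$
and define $\tau$ by $L_\tau=L_{\tau_3}L_{\tau_2}L_{\tau_1}$. The choice of the $\delta_i$ gives
$$\|\tau\|_{\rm Lip}\le C\delta,\qquad\|\nabla^2\tau\|_\infty\le C\delta^2/\min_B\ell . \tag{3}$$
Each map $u\mapsto u-\tau_i(u)$ is a bijection. So $L_{\tau_1}$ acts as $T_{t_Q}$ on functions supported in the core of $Q$. On functions supported within $C\delta_2\ell$ of the core of $B$, the operator $L_{\tau_2}$ acts as $T_{t_B}$, and $L_{\tau_3}$ acts as composition with a random affine map $\gamma_B$.

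Let $F(y):=\mathbb Ef(L_{\tau_3}y)$. Since $\|L_{\tau_3}\|\le1+C\delta$, the function $F$ is defined for $\|y\|\le2.9$ and obeys the bounds of $\mathcal S_\alpha$ up to a factor 2. With $Z:=L_{\tau_2}L_{\tau_1}(x1_K)$, we have
$$|\mathbb Ef(L_\tau x)-\mathbb EF(Z)|\le2\delta. \tag{4}$$

**Step 2: matching two moments.** Write $x_Q:=x1_{K\cap Q}$ and $x_B:=x1_{K\cap B}$. Then $Z=\sum_\Gamma Z_\Gamma$, where
$$Z_\Gamma=b_\Gamma+\sum_{B\subset\Gamma}\sum_{Q\subset B}T_{t_B}y_Q,\qquad b_\Gamma:=\sum_{B\subset\Gamma}T_{t_B}(q_B*x_B),\qquad y_Q:=T_{t_Q}x_Q-q_B*x_Q .$$
The $Z_\Gamma$ are independent. The $y_Q$ are centered, supported in $Q$, and independent of each other and of all $t_B$. Their mean power spectra are
$$\nu_Q(\omega):=\mathbb E|\hat y_Q(\omega)|^2=|\hat x_Q(\omega)|^2\big(1-|\hat q_B(\omega)|^2\big).$$
Let $\sigma_\Gamma^2:=\sum_{Q\subset\Gamma}\int\nu_Q\le\|x1_\Gamma\|^2$.

Independently for each group, draw one pair $(Q,\omega)$ with density $\nu_Q(\omega)/\sigma_\Gamma^2$, and a uniform phase $\theta$. With $B$ the block containing $Q$, define the wave packet
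$$w_\Gamma(u):=\sqrt2\,\sigma_\Gamma\,g_B(u-v_Q)\cos\big(2\pi\omega\cdot(u-v_Q)+\theta\big),$$
or $w_\Gamma:=0$ if $\sigma_\Gamma=0$. Let $\tilde Z_\Gamma:=b_\Gamma+w_\Gamma$. Both $Z_\Gamma$ and $\tilde Z_\Gamma$ are supported in $\Gamma$, have mean $\mathbb Eb_\Gamma$, and have norm at most $(1+\sqrt2)\|x1_\Gamma\|$.

To compare their second moments, define for each cell $Q\subset B$
$$Y_{Q,t}(u):=g_B(t)\,y_Q(u-t),\qquad\tilde Y_{Q,t}(u):=g_B(u-v_Q)\,y_Q(u-t).$$
All cross terms have mean zero, so
$$\mathbb EZ_\Gamma^{\otimes2}=\mathbb Eb_\Gamma^{\otimes2}+\sum_{Q\subset\Gamma}\mathbb E\int Y_{Q,t}^{\otimes2}\,dt,\qquad\mathbb E\tilde Z_\Gamma^{\otimes2}=\mathbb Eb_\Gamma^{\otimes2}+\sum_{Q\subset\Gamma}\mathbb E\int\tilde Y_{Q,t}^{\otimes2}\,dt .$$
The second identity follows by averaging over $\theta$ and using
$$\int y(u-t)y(u'-t)\,dt=\int|\hat y(\omega)|^2\cos\big(2\pi\omega\cdot(u-u')\big)\,d\omega .$$
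Now $\int\|Y_{Q,t}\|^2dt=\int\|\tilde Y_{Q,t}\|^2dt=\|y_Q\|^2$, and
$$\int\|Y_{Q,t}-\tilde Y_{Q,t}\|^2dt=\int y_Q(v)^2\,\|g_B-T_{v_Q-v}g_B\|^2dv\le C(\delta_3/\delta_2)^2\|y_Q\|^2 .$$
By Cauchy–Schwarz, we obtain in trace norm
$$\big\|\mathbb EZ_\Gamma^{\otimes2}-\mathbb E\tilde Z_\Gamma^{\otimes2}\big\|_{\rm tr}\le C\delta\|x1_\Gamma\|^2. \tag{5}$$

**Step 3: replacement.** Replace the $Z_\Gamma$ by the $\tilde Z_\Gamma$ one group at a time, and let $\tilde Z:=\sum_\Gamma\tilde Z_\Gamma$. The supports are disjoint, so every intermediate sum has norm at most $1+\sqrt2$. At each replacement, let $y$ be the sum of the other terms and expand
$$F(y+z)=F(y)+\langle\nabla F(y),z\rangle+\tfrac12\langle z,\nabla^2F(y)z\rangle+O(\|z\|^{2+\alpha}).$$
This gives
$$|\mathbb EF(Z)-\mathbb EF(\tilde Z)|\overset{(a)}\le C\sum_\Gamma\big(\delta\|x1_\Gamma\|^2+\|x1_\Gamma\|^{2+\alpha}\big)\overset{(b)}\le C(\delta+\eta^{\alpha/2}). \tag{6}$$
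Here (a) uses the independence of $y$ from the term being replaced, the equality of the means, and (5). Step (b) uses $\sum_\Gamma\|x1_\Gamma\|^2\le1$.

**Step 4: rounding.** We round $\tilde Z$ to a finite set by four operations. Each changes $\mathbb EF$ by at most $C\delta$.

First, delete every packet with $|\omega|>\Lambda:=N'/\delta^2$. Since $x_Q$ is constant on the grid of mesh $1/N'$, we have $\|T_tx_Q-x_Q\|^2\le CN'|t|\,\|x_Q\|^2$. Averaging over $|t|\le1/\Lambda$ gives $\int_{|\omega|>\Lambda}|\hat x_Q|^2\le C\delta^2\|x_Q\|^2$. So the deleted packets have total expected squared norm at most $C\delta^2$.

Second, round the frequencies. For each block, partition $\{|\omega|\le\Lambda\}$ into at most $\delta^{-C}\log N'$ bands, each with a representative $\omega'$ such that
$$|\omega-\omega'|\le\delta_5\max\{|\omega|,1/\ell\}\quad\text{on the band}.$$
If $|\omega|\le1/\ell$, replacing $\omega$ by $\omega'$ moves the packet by at most $C\delta_5\sigma_\Gamma$. Otherwise, compose the whole content of its block $B$ with
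$$\gamma(u):=u-\frac{\omega(\omega-\omega')^\top}{|\omega|^2}(u-v_Q).$$
This turns the frequency into $\omega'$ exactly, and $B$ contains no other packet. In the definition of $F$, it replaces $\gamma_B$ by $\gamma\circ\gamma_B$. When $B$ is rescaled to unit size, this is an affine change of the coefficients $(R_B,r_B)$ within $C\delta_5$ of the identity. It moves their uniform law by at most $C\delta_5/\delta_2$ in total variation. Over at most $m$ blocks, $F$ changes by at most $Cm\delta_5/\delta_2\le C\delta$.

We then undo the effect of $\gamma$ on the envelope $g_B$ and on $T_{t_B}(q_B*x_B)$. Their gradients have norms at most $C/(\delta_2\ell)$ and $C\|x_B\|/(\delta_4\ell)$, while $\gamma$ moves points of $B$ by at most $C\delta_5\ell$. So this costs $C\delta$ in $L^2$, summed over the disjoint blocks.

Third, round each $\sigma_\Gamma$ to a multiple of $\delta^2$ and each phase to a multiple of $\delta$. This also costs $C\delta$ in $L^2$.

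Fourth, replace $\sum_\Gamma b_\Gamma$ by the thumbnail
$$b':=\mathsf A\sum_BT_{t_B}(q_B*\mathsf Ax_B).$$
By the Poincaré inequality on tiles, the operator $y\mapsto(I-\mathsf A)(q_B*y)$ and its adjoint have norm at most $C\delta_5/\delta_4$. So the error is at most $C\delta$. Round $b'$ to a fixed $\delta$-net of the unit ball in the range of $\mathsf A$, which has dimension $V\delta_5^{-d}$.

The result is specified by one of at most $(3/\delta)^{V\delta_5^{-d}}$ thumbnails and by at most $m$ packets, each with at most $V\delta^{-C}\log N'$ choices. As $m\le1/\delta$, the number of possible results is at most $\exp(\delta^{-C}V)(\log N')^m$. Each possible result $a$ has norm at most $2.5$. Let $p_a(x)$ be its probability, and let $\pi_a$ be the law of $L_{\tau_3}a$, so that $F(a)=\int f\,d\pi_a$. Combining this with (4) and (6) proves the lemma. □

**Proof of Theorem 1.** Take $m$ equal blocks, each forming its own group. For $x\in\mathcal X_N$, the hypotheses of Lemma 1 hold with $\eta=1/m$, because $\|x-x1_K\|^2\le4d\delta_1\le\delta^2$. Choose $m$ to be a power of $2^d$ of order $\epsilon^{-2/\alpha}$, and $\delta$ of order $1/m$, so that the error is at most $\epsilon$. Since $\ell\ge1/m\ge\delta$, (3) gives the claimed bound on $\tau$. Taking $N'=N/(\delta_5\ell)$ gives the bound on $M$.

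Finally, the law of the rounded image depends on $x$ only through $\mathsf Ax$ and the numbers
$$e_{Q,\beta}(x):=\int_\beta\nu_Q(\omega)\,d\omega, \tag{7}$$
where $\beta$ ranges over the bands, including $\{|\omega|>\Lambda\}$. These are the local averages and band energies in the statement. □

**Proof of Theorem 2.** Apply (1) with $\mathcal G=\operatorname{span}\{p_a\}$, and bound the infimum by (2). □

For the lower bounds we need two facts.

**Property 1.** *If $\mathcal F$ realizes every pattern in $\{\pm2\epsilon\}^D$ on some $D$ images of $\mathcal X$, then $n^*(\mathcal F,\mathcal X,\epsilon)>D/2$.*

*Proof.* Let $P$ be uniform on these images, and draw the pattern uniformly. With at most $D/2$ noiseless samples, at least half of the images are unseen. Each contributes expected squared error at least $4\epsilon^2$. □

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(1/2,2)$ and equals 1 near 1. For $j\ge1$, let $W_j$ be the Fourier multiplier on $\Omega$ with symbol $\psi(4^{-j}|\omega|)$, and let $E_j(x):=\|W_jx\|^2$. The symbols have disjoint supports, so $\sum_jE_j(x)\le\|x\|^2$.

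**Property 2.** $\sum_j|E_j(L_\tau x)-E_j(x)|\le C\|\tau\|_{\rm Lip}\|x\|^2$.

*Proof.* This is a standard consequence of the Calderón–Coifman–Meyer commutator theorem [20]. The theorem says that if the symbol $s$ of a multiplier $S$ satisfies $|\nabla^ks(\omega)|\le C_k(1+|\omega|)^{1-k}$ for all $k$, then the commutator of $S$ with multiplication by $v$ has $L^2$ operator norm at most $C\|v\|_{\rm Lip}$. The constant depends only on $d$ and the $C_k$, and the bound passes to the torus by a partition of unity.

Let $W:=\sum_j\pm W_j^2$ with arbitrary signs. Applying the theorem to $S=W\partial_i$ gives $\|[W,v\cdot\nabla]\|\le C\|v\|_{\rm Lip}$ for every smooth vector field $v$.

We may assume that $x$ is smooth and $\|\tau\|_{\rm Lip}\le1/4$. Write $(\mathrm{id}-\tau)^{-1}=\mathrm{id}+\zeta$ and $x_t:=x\circ(\mathrm{id}+t\zeta)^{-1}$, so that $x_0=x$ and $x_1=L_\tau x$. Then $\partial_tx_t=-v_t\cdot\nabla x_t$, where $v_t=\zeta\circ(\mathrm{id}+t\zeta)^{-1}$ satisfies $\|v_t\|_{\rm Lip}\le C\|\tau\|_{\rm Lip}$. Hence
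$$\Big|\frac d{dt}\langle x_t,Wx_t\rangle\Big|=\big|\big\langle x_t,\big([W,v_t\cdot\nabla]-(\operatorname{div}v_t)W\big)x_t\big\rangle\big|\le C\|\tau\|_{\rm Lip}\|x\|^2 .$$
Integrate over $t$ and optimize the signs. □

**Proof of Theorem 3.** The functions constructed below are bounded on $\mathcal U$, so their stability only needs checking for small $\tau$. Any margin larger than $2\epsilon$ can be scaled down to fit Property 1.

**Part (i).** The set $\mathcal X_N$ splits into at most $(C/\epsilon)^{N^d}$ pieces of diameter at most $\epsilon/4$. Applying (1) to piecewise constant functions gives the upper bound.

For the lower bound, consider finite compositions $\phi$ of maps $\mathrm{id}-\tau_i$. Let $|\phi|$ be the infimum of $\sum_i\|\tau_i\|_{\rm Lip}$ over all such factorizations. This length is subadditive. If $|\phi|<c_0$ for a small $c_0$, then $\phi=\mathrm{id}-\tau$ with $\|\tau\|_{\rm Lip}\le2c_0$. The operator $U_\phi x:=|\det\nabla\phi|^{1/2}\,x\circ\phi$ is unitary, and
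$$\|U_{\mathrm{id}-\tau}-L_\tau\|\le C\|\tau\|_{\rm Lip}. \tag{8}$$

We claim that there are $D=\lfloor e^{N^d/100}\rfloor$ images $x_i$ with pixel values $\pm1$ such that
$$\langle x_i,U_\phi x_j\rangle\le1/2\qquad\text{whenever }i\ne j\text{ and }|\phi|<c_0. \tag{9}$$
Draw the images independently and uniformly. For $r\le1$, the unit Lipschitz ball has an $r$-net in the sup norm of size $\exp(Cr^{-d})$ [21]. So for large $N$, the set $\{\|\tau\|_{\rm Lip}\le2c_0\}$ has a $(c_1/N)$-net of size $\exp(C(c_0N/c_1)^d)$.

Replacing $\tau$ by a nearest net point $\tau'$ changes $L_\tau x_j$ only where $u-\tau(u)$ is within $c_1/N$ of a pixel boundary. This set has measure at most $Cc_1$. For fixed $i\ne j$ and $\tau'$, Hoeffding's inequality gives
$$\Pr\big(\langle x_i,L_{\tau'}x_j\rangle>1/4\big)\le e^{-N^d/32}.$$
Choose $c_1$ small, and then $c_0$ so small that the net has at most $e^{N^d/100}$ points. Since $3/100<1/32$, a union bound and (8) give (9).

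For $S\subset\{1,\dots,D\}$, define
$$G_S(x):=\max\Big\{1-c_0,\ \sup_{j\in S,\ \phi}\big(\langle x,U_\phi x_j\rangle-|\phi|\big)\Big\},\qquad\tilde G_S(x):=\inf_y\Big(G_S(y)+\frac{\|x-y\|^2}{2c_0}\Big).$$
The function $G_S$ is convex and 1-Lipschitz. So the gradient of its Moreau envelope $\tilde G_S$ has norm at most 1 and is $(1/c_0)$-Lipschitz [22].

For small $\tau$ and $\phi=\mathrm{id}-\tau$, subadditivity gives
$$|G_S(U_\phi y)-G_S(y)|\le\max\{|\phi|,|\phi^{-1}|\}\le2\|\tau\|_{\rm Lip}\qquad\text{for all }y.$$
As $U_\phi$ is unitary, the same bound holds for $\tilde G_S$. By (8), the function $f_S:=c(\tilde G_S-1+3c_0/4)$ lies in $\mathcal F_0$.

If $i\notin S$, then (9) shows that $G_S$ takes its minimum value $1-c_0$ at $x_i$, so $\tilde G_S(x_i)=1-c_0$. If $i\in S$, then $\langle y,x_i\rangle\le G_S(y)\le\max\{1-c_0,\|y\|\}$. This gives $\tilde G_S(x_i)=1-c_0/2$, attained at $y=(1-c_0)x_i$. Thus $f_S(x_i)=\pm cc_0/4$ according to whether $i\in S$, and Property 1 applies.

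**Part (ii).** The upper bound is Theorem 2 with $\epsilon/8$ in place of $\epsilon$. Factors that depend only on $\epsilon$ are absorbed when $N\ge N_0$.

For the lower bound, fix an even integer $m$. Choose greedily a family of $m$-element sets $S$ of integers in $[J/8,J/4]$, with pairwise intersections of size at most $m/2$. Each chosen set excludes at most $2^mJ^{m/2}$ sets, so the family has at least $2J^{m/4}$ members for large $N$.

Let $\rho:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,0.9]$ and equal to 1 on $[0.95,\infty)$. Define
$$\Theta_S(x):=\frac1m\sum_{j\in S}\rho\big(2mE_j(x)\big),\qquad f_S(x):=\rho(\Theta_S(x))\,\big(1-\rho(1.75\|x\|^2)\big).$$
The $f_S$ have disjoint supports. Indeed, on the support of $f_S$ we have $\|x\|^2\le0.95/1.75$. So at most $1.21m$ indices satisfy $2mE_j\ge0.9$, and at least $0.9m$ of them lie in $S$. A point in two supports would have at least $1.3m$ such indices.

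The map $y\mapsto\rho(2\|y\|^2)$ has bounded derivatives up to order three. Hence for $r\le3$ and any unit vector $h$,
$$|\nabla^r\Theta_S(x)[h,\dots,h]|\le Cm^{r/2-1}\sum_{j\in S}\|W_jh\|^r .$$
This is at most $C$ for $r=1,2$, and at most $C\sqrt m$ for $r=3$. By the chain rule and disjointness, the same bounds hold on $\mathcal U$ for every signed sum $\sum_S\pm f_S$. Its Hessian is therefore $\alpha$-Hölder with constant $Cm^{\alpha/2}$.

Each $f_S$ is $C$-Lipschitz in $\|x\|^2$ and in $(E_j)_j\in\ell_1$. At most two terms of the sum are nonzero at $x$ or at $L_\tau x$. So Property 2 gives stability, and
$$cm^{-\alpha/2}\sum_S\pm f_S\in\mathcal F_\alpha .$$

For $S=\{j_1,\dots,j_m\}$, let $x_S\in\mathcal X_N$ be the pixelwise average of
$$\sum_{i=1}^m1\{(i-1)/m\le u_1<i/m\}\,\cos(2\pi4^{j_i}u_1).$$
The frequencies lie between $N^{1/4}$ and $N^{1/2}$. As $N\to\infty$ with $m$ fixed, uniformly in $S$, we have $\|x_S\|^2\to1/2$ and $E_j(x_S)\to1/(2m)$ for $j\in S$. So $f_S(x_S)=1$ for large $N$. Take the largest even $m$ with $cm^{-\alpha/2}\ge2\epsilon$, and apply Property 1.

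**Part (iii).** For the upper bound we adapt the layout to the image. Let $\eta$ be a power of $1/2$ of order $\epsilon^{2/\alpha}$, let $\delta$ be a small multiple of $\eta$, and set $N':=8N/(\eta\delta_5)$. Given $x\in\mathcal Y_N$, let $\mu:=x^2du$. Shift the dyadic grid by a uniform point of the grid of mesh $1/N'$. Take as blocks the maximal dyadic cubes $B$ of side at most $1/4$ with $\mu(3B)\le\eta$, where $3B$ is the concentric cube with three times the side.

Let $r(u):=\sup\{r\le1:\mu(u+[-r,r]^d)\le\eta\}$, which does not depend on the shift. By maximality, the block containing $u$ has side $\ell\in[r(u)/4,r(u)]$. Since $x^2\le N^d$, we have $r(u)\ge\eta/(2N)$. So $\ell\ge\eta/(8N)$, and $N'$ is admissible.

For each $u$ at most three sides are possible, so $\Pr(u\notin K)\le12d\delta_1\le\delta^2$. Hence some shift gives $\|x-x1_K\|\le\delta$, and we use the first such shift. Greedy merging splits the blocks into at most $1/\eta+1$ groups, each of energy at most $2\eta$. Thus Lemma 1 applies to $x$.

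At each dyadic level, at most $3^d/\eta$ cubes $B$ have $\mu(3B)>\eta$. So the number of blocks is at most $V_0:=C\eta^{-1}\log(N/\eta)$. A layout is specified by its shift and by a tree with at most $2V_0$ nodes, which leaves at most $(N')^d4^{V_0}$ layouts.

Index the features by pairs (layout, $a$), and set a feature to zero unless its layout is the one chosen for $x$. There are at most $N^{\epsilon^{-C}}$ features. By Lemma 1 and stability, their span approximates every $f\in\mathcal F_\alpha$ within $\epsilon/4$ on $\mathcal Y_N$. Now apply (1).

For the lower bound, fix a small $h>0$. Dilate a fixed smooth bump to diameter $h$, normalize it in $L^2$, and take $ch^{-d}$ translates $\psi^k$ with disjoint supports in $\{1<|v|<2\}$. For each $u\in\Omega$, the functions
$$\psi^k_{j,u}(v):=2^{jd/2}\psi^k(2^j(v-u)),\qquad5\le j\le J/2,$$
are orthonormal. Let $\mathsf W_ux:=(\langle x,\psi^k_{j,u}\rangle)_{j,k}$, and define the vector-valued cubic
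$$\Phi(x):=\int x(u)^2\,\mathsf W_ux\,du .$$
Since $\|\mathsf W_u\|\le1$, all derivatives of $\Phi$ are bounded by $C$ on $\mathcal U$.

To check stability, suppose $\|\tau\|_{\rm Lip}\le h$ and change variables by $\xi=(\mathrm{id}-\tau)^{-1}$ in $\Phi(L_\tau x)$. The Jacobians are $1+O(\|\tau\|_{\rm Lip})$, and $\psi^k_{j,u}(v)$ becomes $2^{jd/2}\psi^k(2^j(\xi(v)-\xi(u)))$. The differences from the original functions have norms at most $C\|\tau\|_{\rm Lip}/h$. For fixed $u$, their supports have bounded overlap. Therefore
$$\|\Phi(L_\tau x)-\Phi(x)\|\le C\|\tau\|_{\rm Lip}/h\qquad\text{on }\mathcal U .$$
For $\|\tau\|_{\rm Lip}>h$, the same bound follows from boundedness.

The target space of $\Phi$ contains $\exp(cJh^{-d})$ unit vectors $\beta$ at mutual distance at least 1. Let $e$ be the $L^2$-normalized indicator of a pixel at the origin, and put
$$y_\beta:=\sum_{j,k}\beta_{j,k}\psi^k_{j,0},\qquad x_\beta:=\tfrac12e+\tfrac18y_\beta .$$
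For large $N$, the supports of $e$ and $y_\beta$ are disjoint. As $N\to\infty$, we have $\sup_u\|\mathsf W_ue\|\to0$. Since $\|\nabla y_\beta\|\le C\sqrt N/h$, we also have $\mathsf W_uy_\beta=\beta+o(1)$ on the support of $e$, uniformly in $\beta$. So
$$\|\Phi(x_\beta)-\beta/32\|\le1/512+o(1).$$
Averaging over pixels changes $x_\beta$ by $o(1)$ and puts it in $\mathcal Y_N$. The values of $\Phi$ at the resulting images are $1/40$-separated. Place a smooth radial bump of radius $1/100$ at each value, with arbitrary signs, and compose the sum with $\Phi$. After multiplication by $ch$, the result lies in $\mathcal F_\alpha$. Property 1 with $h=C\epsilon$ completes the proof. □

**Proof of Theorem 4.** Let $\Psi_a:=\int\Psi\,d\pi_a$, so that $\|\Psi_a\|\le1$. Applying (2) and stability to every $\langle h,\Psi\rangle$ gives
$$\Big\|\Psi(x)-\sum_ap_a(x)\Psi_a\Big\|\le2\epsilon .$$
The average of $\lceil\epsilon^{-2}\rceil$ independent draws of $\Psi_a$, with $a\sim p(x)$, has variance at most $\epsilon^2$. So one such average is within $3\epsilon$ of $\Psi(x)$, and there are at most $M^{\lceil\epsilon^{-2}\rceil}$ possible averages.

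For the last claim, take the functions $f_S$ from part (i) of the previous proof. Let $\Psi(x):=(f_S(x))_S$, viewed in $L^2$ of the uniform distribution on subsets $S$. The class $\mathcal F_0$ is convex and symmetric, so $\Psi$ is of class $\mathcal F_0$. Any two of the images $x_i$ receive opposite values for half of the sets $S$. □

## B Connection with Kernel Warping and Convolutional Networks

Kernel warping [3] changes the norm of an RKHS $H$ to $\|f\|_{H^o}^2=\|f\|_H^2+\sum_i\langle z_i,f\rangle_H^2$, where the $z_i$ represent invariances at the data. Let $\varphi^o$ be the feature map of $H^o$. Suppose the unit ball of $H$ lies in $\kappa\mathcal S_\alpha$ for some $\alpha\in(0,1]$. The Gaussian kernel $k(x,y)=e^{-\|x-y\|^2/2}$ qualifies with $\alpha=1$ and an absolute constant $\kappa$, because its feature map has bounded derivatives up to order three. Given $x_1,\dots,x_n\in\mathcal X_N$, a weight $\lambda>0$ and the deformation of Theorem 1, set
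$$z_i:=\sqrt\lambda\,\big(k(x_i,\cdot)-\mathbb E_\tau k(L_\tau x_i,\cdot)\big).$$

**Property 3.** *All the vectors $\varphi^o(x_i)$ lie within $\kappa\epsilon+\lambda^{-1/2}$ of the convex hull of $M$ points of $H^o$.*

*Proof.* If $\|f\|_{H^o}\le1$, then $f\in\kappa\mathcal S_\alpha$ and $|f(x_i)-\mathbb Ef(L_\tau x_i)|\le\lambda^{-1/2}$. Apply (2), and take as the $M$ points the representers of $f\mapsto\int f\,d\pi_a$ in $H^o$. □

For comparison, the unwarped Gaussian Gram matrix of $N^d$ orthogonal binary images is $(1-e^{-1})I+e^{-1}\mathbf 1\mathbf 1^\top$. All of its $N^d$ eigenvalues exceed $1/2$. Warping thus reduces the approximate rank to $M$, although the base kernel knows nothing about the arrangement of the pixels.

**Effect of smoothness on the architecture.** In Theorem 1 all cells have the same size, so the energies (7) are computed by one convolutional layer. It extracts windowed patches at a fixed stride, applies a filter bank with $O_\epsilon(1)$ filters per octave, takes squared moduli, and pools. On $\mathcal X_N$, every $f\in\mathcal F_\alpha$ with $\alpha>0$ is within $2\epsilon$ of a function of this layer and a thumbnail. Locality and separation of scales therefore follow from smoothness and stability.

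Activations applied pixel by pixel generally lie outside this class. For example, a constant multiple of $x\mapsto\int\cos x(u)\,du$ belongs to $\mathcal F_0$. But its second directional derivatives change by a constant when $x$ is modified on an arbitrarily small set, so it has no Hölder Hessian. Theorem 4 shows that some roughness of this kind is necessary. A stable network cannot keep exponentially many images a fixed distance apart while its second derivative stays Hölder uniformly in the resolution. It remains open whether a similar threshold occurs when smoothness is measured in $L^p$ for $p>2$.
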